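# How many controls do many rare classes need? A square-root law for bounded densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ rare classes, with $n_1,\dots,n_K$ cases, share one group of controls, and that we test whether the features are independent of the class label. We show that order $(n_1^2+\dots+n_K^2)^{1/2}$ controls are as good, in the minimax sense, as exact knowledge of the control distribution, up to constant factors in the class sizes and the separation threshold. The result requires bounded densities, and alternatives that are two-sided and add up over the classes. Subject to this, the model and the measure of discrepancy are arbitrary, and the constants do not depend on them, on $K$, or on the dimension. For convex models with seminorm separation, the number of controls needed is, up to constants, the sample size that a single class would need. A Hölder model shows that the square-root law cannot be improved when each class has at least two cases. In Gaussian experiments where no single class dominates, we also preserve sharp detection boundaries. One-sided alternatives, or a sparse signal shared by all classes, can require order $n_1+\dots+n_K$ controls.

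## 1. INTRODUCTION

Imbalanced data often have one large majority class and a long list of rare ones, such as types of fraud or adverse reactions to a drug. We call members of the rare classes *cases* and members of the majority class *controls*. Huang, Wang and Zhu (2025) studied independence tests for such data. They showed that rescaled U-statistics converge at a rate set by the number of cases, and that keeping a fixed multiple $sn_1$ of controls preserves this rate. Their multi-class theory treats a fixed number $K$ of rare classes and a given statistic. It leaves open how many controls *any* test needs when $K$ is large and the classes are unequal.

A toy example shows that the answer depends on the alternative. Let each rare class have $m$ cases, let $X\sim N(\mu_k,1)$ in class $k$, and let class $0$ consist of $n_0$ controls. We divide the null variance of a statistic by its value when $\mu_0$ is known.

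Scenario 1. (One-sided) For $\sum_k(\bar X_k-\bar X_0)$, the ratio is $1+Km/n_0$.

Scenario 2. (Two-sided) For $\sum_k(\bar X_k-\bar X_0)^2$, the ratio is $1+2m/n_0+Km^2/n_0^2$.

*Table 1. Exact variance ratios for $K=10{,}000$ and $m=5$.*

| $n_0$ | 25 | 500 | 2,500 | 50,000 |
|---|---|---|---|---|
| Scenario 1 | 2001 | 101 | 21 | 2 |
| Scenario 2 | 401.4 | 2.02 | 1.044 | 1.0003 |

The first scenario calls for $Km$ controls and the second for $\sqrt K\,m$. The second calculation relies on the statistic being quadratic. For sparse or otherwise structured alternatives, good tests are not quadratic, and the optimal test is usually unknown. Does the square root survive?

The square root itself goes back to Dunnett (1955), who used it to divide a fixed budget between Gaussian treatment groups and a control; see Yamin (2026) for a recent version. Tests of equality of many distributions have been studied for densities (Zhan and Hart, 2014) and for multinomials (Levi, Ron and Rubinfeld, 2013; Diakonikolas and Kane, 2016; Cai, Ke and Turner, 2024). Unequal sizes in two samples are treated by Bhattacharya and Valiant (2015) and Wei, Jalali and Sutherland (2026). Shared controls also appear in multiple testing (Mary and Roquain, 2022; Lee, Barber, Samworth and Ren, 2026). Closest in spirit are Gerber and Polyanskiy (2024) and Jia and Polyanskiy (2025), who compare the sample complexities of different problems over broad families of models. We know of no earlier result that determines the number of shared controls for general models and class sizes.

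We prove that the square root is not tied to quadratic statistics. For bounded densities and two-sided alternatives that add up over classes, order $(\sum_k n_k^2)^{1/2}$ controls suffice in every model, at a constant-factor cost in cases and separation. The proof does not need to know the minimax rate of the model. It converts any test that knows the control distribution into one that does not.

Section 2 states the main results. Section 3 shows that the bound is attained and that its structural assumptions are needed. Section 4 concludes, and the proofs are in the appendices.

## 2. SHARED CONTROLS FOR MANY RARE CLASSES

### *2.1. Notations and Background*

Let $(\mathcal X,\nu)$ be a known probability space. For $0\le k\le K$, we observe $n_k\ge1$ independent draws from a density $f_k$ with respect to $\nu$, independently across classes. Given the labels, independence of features and label means $f_0=f_1=\dots=f_K$. Write
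$$\mathbf n=(n_1,\dots,n_K),\qquad \|\mathbf n\|_2=\Big(\sum_{k=1}^K n_k^2\Big)^{1/2},\qquad \delta_k=f_k-f_0 .$$
We call $\delta_k$ the *contrast* of class $k$, and identify functions that agree almost everywhere. We assume the following.

(C1) *Boundedness.* We have $f_0\le B$ for a fixed $B\ge2$. Each $\delta_k$ lies in a set $\mathcal S_k$ of functions with $\int\delta\,d\nu=0$ and $|\delta|\le1/2$.

(C2) *Two-sidedness.* We have $0\in\mathcal S_k=-\mathcal S_k$. The discrepancy $D_k:\mathcal S_k\to[0,\infty)$ satisfies $D_k(-\delta)=D_k(\delta)$ and $D_k(0)=0$.

(C3) *Additivity.* The alternative at threshold $c$ is
$$\Theta(c)=\Big\{(\delta_1,\dots,\delta_K)\in\prod_k\mathcal S_k:\ \sum_kD_k(\delta_k)\ge c\Big\}.$$

No smoothness is required of $f_0$. The sets $\mathcal S_k$ may express smoothness, sparsity or any other structure, and need not be convex. The discrepancy may be a weighted power of a total variation, Wasserstein or energy distance. Taking $D_k=j^{-1}1\{\|\delta\|\ge\rho\}$ gives the alternative that at least $j$ classes differ from the controls by $\rho$.

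The risk of a test is its largest type I error plus its largest type II error. Let $R(n_0,\mathbf n;\Theta)$ be the minimax risk when $f_0$ is any unknown density bounded by $B$, subject to $f_0+\delta_k\ge0$. Let $R^\circ(\mathbf n;\Theta)$ be the minimax risk of an *oracle* who knows that $f_0\equiv1$. Since $f_0\equiv1$ is allowed and the oracle can simulate controls,
$$R^\circ(\mathbf n;\Theta)\le R(n_0,\mathbf n;\Theta)\quad\text{for every }n_0. \tag{2.1}$$
For the same reason, $R^\circ$ is a lower bound on the minimax risk of an analyst who is told $f_0$.

### *2.2. The Square-Root Law*

**Theorem 1.** (Sufficiency of $\|\mathbf n\|_2$ controls) *For $B\ge2$ and $\epsilon,\eta\in(0,1)$, there is an integer $C$, depending only on $B,\epsilon,\eta$, with the following property. Under (C1)–(C3), if $R^\circ\{\mathbf n;\Theta(1)\}\le1-\eta$, then*
$$R\{n_0,C\mathbf n;\Theta(2)\}\le\epsilon\qquad\text{whenever }n_0\ge C\|\mathbf n\|_2 .$$

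The proof is in Appendix C.1. Together with (2.1), the theorem says that further controls can save at most constant factors. With $K$ classes of size $m$, order $\sqrt K\,m$ controls suffice, which is order $K^{-1/2}$ controls per case. If $n_k\le n_1k^{-\gamma}$ for a fixed $\gamma>1/2$, order $n_1$ controls suffice however long the list of classes is.

The difficulty is that the same sampling error in the controls enters all $K$ comparisons, so its effects can add up without cancellation. We show that the oracle test can be replaced by a sum of scores, one per class, whose means $U_k$ are nonnegative at *every* contrast, including those outside the model. Nonnegativity forces the gradient bound $\|\nabla U_k\|\lesssim U_k^{3/4}$, where a variance bound alone gives only $U_k^{1/2}$. The leading error from the controls is then at most of order
$$\sum_k(n_k/n_0)^{1/2}U_k^{3/4}\le(\|\mathbf n\|_2/n_0)^{1/2}\Big(\sum_kU_k\Big)^{3/4}.$$
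This use of Hölder's inequality is where the Euclidean norm appears.

Several ingredients are classical. Additive tests obtained by convex duality go back to Le Cam (1973), and our mean–variance form is related to Polyanskiy and Wu (2019). Convex acceptance regions come from Birnbaum (1955), and the gradient bound is a variant of the inequality of Glaeser (1963). Unbiased estimation of polynomial approximations follows Lepski, Nemirovski and Spokoiny (1999).

### *2.3. The Number of Controls Needed in Convex Models*

Theorem 1 gives one bound for all models. For convex models we can identify what each model needs.

Let $\mathcal S_k=\mathcal S$ for all $k$. Let $\|\cdot\|_*$ be a seminorm, let $q\ge1$, and let $w_k\ge0$ sum to one. Define
$$\Theta_\rho=\Big\{(\delta_1,\dots,\delta_K)\in\mathcal S^K:\ \Big(\sum_kw_k\|\delta_k\|_*^q\Big)^{1/q}\ge\rho\Big\}.$$
Let $R^1(t;\rho)$ be the minimax risk for testing $f\equiv1$ against $\{1+\delta:\delta\in\mathcal S,\ \|\delta\|_*\ge\rho\}$ from a single sample of size $t$.

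**Theorem 2.** (Characterization of the number of controls) *Let $\mathcal S$ satisfy (C1) and $0\in\mathcal S=-\mathcal S$.*

*(1) For all $n_0$ and $\mathbf n$,*
$$R(n_0,\mathbf n;\Theta_\rho)\ge\max\{R^\circ(\mathbf n;\Theta_\rho),\,R^1(n_0;\rho)\}.$$

*(2) Suppose also that $\mathcal S$ is convex. If $R^\circ(\mathbf n;\Theta_\rho)\le1-\eta$ and $R^1(t;\rho)\le1-\eta$, then $R(Ct,C\mathbf n;\Theta_{6\rho})\le\epsilon$. Here $C$ depends only on $B,\epsilon,\eta$.*

See Appendix C.2 for the proof. Up to constants, the requirements on cases and controls separate. The cases must suffice for the oracle, and the controls must suffice for a one-class test at the same radius. The second requirement does not involve $K$, the weights or the class sizes.

Theorem 1, with $D_k=w_k\|\cdot\|_*^q/\rho^q$, and Theorem 2(1) together also limit the information in the cases.

**Corollary 1.** (The effective number of rare events) *Let $\mathcal S$ be as in Theorem 2, not necessarily convex. If $R^\circ(\mathbf n;\Theta_\rho)\le1-\eta$, then $R^1(\lceil C\|\mathbf n\|_2\rceil;2\rho)\le\epsilon$, with $C$ as in Theorem 1.*

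Thus, against these alternatives, $K$ rare classes are never worth more than one class of order $\|\mathbf n\|_2$ cases. This holds even when the control distribution is known.

### *2.4. Sharp Detection Boundaries in Gaussian Experiments*

Suppose now that we observe independent class means $\bar X_k\sim N(\mu_k,I/n_k)$ in $\mathbb R^d$, with real $n_k>0$ and $\delta_k=\mu_k-\mu_0$. The vector $\mu_0$ is unrestricted, and the oracle knows it. We keep (C2) and (C3) and drop (C1). Consider a sequence of such problems along which all quantities may vary.

**Theorem 3.** (No loss in the detection boundary) *Assume that*
$$\max_k\sup D_k\to0,\qquad \max_{k\ge1}n_k/n_0\to0,\qquad \|\mathbf n\|_2=O(n_0).$$
*Put $n_k'=n_k/(1-n_k/n_0)=\{1+o(1)\}n_k$. If $R^\circ\{\mathbf n;\Theta(1)\}\to0$, then $R\{n_0,\mathbf n';\Theta(1+\tau)\}\to0$ for every fixed $\tau>0$.*

The proof is in Appendix C.3. The first condition says that no single class supplies a fixed share of the separation. In this setting, the threshold for consistent detection is preserved together with its leading constant.

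## 3. EXAMPLES

### *3.1. Smooth Contrasts*

Let $\nu$ be uniform on $[0,1]^p$. Let $\mathcal S$ consist of the contrasts in (C1) with Hölder norm of order $\beta>0$ at most one. Use the $L^2$ norm, $q=2$ and $w_k=n_k^2/\|\mathbf n\|_2^2$. These weights are uniform when the classes have equal sizes.

**Corollary 2.** (The minimax radius for Hölder contrasts) *If $n_k\ge2$ for $0\le k\le K$, then*
$$\inf\{\rho:R(n_0,\mathbf n;\Theta_\rho)\le1/2\}\asymp\min(n_0,\|\mathbf n\|_2)^{-2\beta/(4\beta+p)},$$
*with constants depending only on $B,\beta,p$. Moreover, suppose that $n_0=o(\|\mathbf n\|_2)$ and $\rho=O(\|\mathbf n\|_2^{-2\beta/(4\beta+p)})$. Then the risk against $\Theta_\rho$ tends to one, however many extra cases are supplied.*

The order $\|\mathbf n\|_2$ in Theorem 1 therefore cannot be reduced for any such profile of class sizes. Here the rate is attained by an explicit weighted sum of second-order statistics of the kind used by Huang, Wang and Zhu (2025). The verification is in Appendix B.1.

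### *3.2. What Fails Without the Assumptions*

**Proposition 1.** (One-sided and coupled alternatives) *Let $n_k=m$ for $1\le k\le K$, and let $\nu$ be uniform.*

*(1) On $\{\pm1\}$, consider $\delta_k(x)=h_kx$ with $0\le h_k\le1/2$ and $\sum_kh_k\ge A(K/m)^{1/2}$, for a fixed $A\ge4$. The oracle risk is at most $1/2$. If $n_0=o(Km)$, the minimax risk tends to one.*

*(2) On $\{\pm1\}^p$, consider $\delta_k(x)=\pm hx_j$, with arbitrary signs and one unknown $j$ common to all classes. Let $h^2=A(\log p/K)^{1/2}/m$, where $A$ is a sufficiently large constant and $m\ge4A$. Let $p\to\infty$ with $\log p\le K$. The oracle risk tends to zero. If $n_0\le m(K\log p)^{1/2}/(2A)$, the minimax risk tends to one.*

*Both lower bounds hold however many extra cases are supplied.*

The first example violates only (C2), and the second only (C3). When $\log p\asymp K$, both need order $Km$ controls. See Appendix B.2 for the proof.

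Some restriction like (C1) is needed even for $K=1$. For unrestricted distributions on $d$ symbols, at a fixed total variation distance, $O(\sqrt d)$ cases suffice when the control law is known. With that many cases and an unknown law, order $d$ controls are required (Bhattacharya and Valiant, 2015).

## 4. CONCLUDING REMARKS

For bounded densities and two-sided additive alternatives, the Euclidean norm of the rare class sizes bounds the number of useful controls, up to constants. For the seminorm alternatives of Section 2.3, it also bounds the effective number of cases. Theorems 1–3 are existence results. Their tests come from a convex program and need not be cheap to compute, and we have not optimized the constants.

Three questions remain. The first is to find a general formula for coupled alternatives, which Proposition 1 shows can need more controls. The second is to determine what replaces Theorem 1 for unbounded densities. The third is to decide whether Theorem 3 holds for density models.

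## REFERENCES

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Bhattacharya, B. and Valiant, G. (2015). Testing closeness with unequal sized samples. *NeurIPS*.

Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.* 26.

Cai, T. T., Ke, Z. T. and Turner, P. (2024). Testing high-dimensional multinomials with applications to text analysis. *J. R. Stat. Soc. B* 86.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS*.

Dunnett, C. W. (1955). A multiple comparison procedure for comparing several treatments with a control. *J. Amer. Statist. Assoc.* 50.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci.* 39.

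Gerber, P. R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. *IEEE Trans. Inform. Theory* 70.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Huang, D., Wang, L. and Zhu, L. (2025). Do more observations bring more information in rare events? arXiv preprint.

Ingster, Y. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.

Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

Lee, J., Barber, R. F., Samworth, R. J. and Ren, Z. (2026). Compound p-values for competition-based testing. arXiv:2610.20411.

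Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Levi, R., Ron, D. and Rubinfeld, R. (2013). Testing properties of collections of distributions. *Theory Comput.* 9.

Mary, D. and Roquain, E. (2022). Semi-supervised multiple testing. *Electron. J. Stat.* 16.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.

Wei, A., Jalali, M. and Sutherland, D. J. (2026). Maximum mean discrepancy with unequal sample sizes via generalized U-statistics. *TMLR*; arXiv:2512.13997.

Yamin, J. C. (2026). When and how to pilot: design rules for two-wave experiments. arXiv:2607.16982.

Zhan, D. and Hart, J. D. (2014). Testing equality of a large number of densities. *Biometrika* 101.

# Supplementary Material

## Appendix A. Useful Lemmas

Write $P_\theta=N(\theta,I)$ on a Euclidean space, $E_\theta$ for its expectation, and $P_\pi=\int P_\theta\,d\pi$. All priors $\pi$ have finite support. Define
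$$\Delta(P,Q)=\int\frac{(dP-dQ)^2}{dP+dQ},\qquad H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2 .$$
Then $\mathrm{TV}^2\le H^2\le\Delta\le2\,\mathrm{TV}$. Also, $\Delta$ is convex in $P$, and $H^2$ is subadditive over products.

Norms of tensors are Hilbert–Schmidt norms. For a smooth function $g$, define the seminorm $\Gamma$ by
$$\Gamma(g,\theta)^2=\sum_{i\ge1}8^{-i}\,\|\nabla^ig(\theta)\|^2/i! .$$

We use three standard results.

* Anderson (1955): $P_\theta(A)\le P_0(A)$ for every convex set $A$ with $A=-A$.
* Fan (1953): $\max_x\inf_yF(x,y)=\inf_y\max_xF(x,y)$ if $x$ ranges over a compact convex set, $y$ ranges over a convex set, and $F$ is concave and upper semicontinuous in $x$ and convex in $y$.
* Parseval's identity for Hermite polynomials: if $\psi$ is bounded, then $u(\theta)=E_\theta\psi$ is entire and
$$\sum_{i\ge0}\|\nabla^iu(\theta)\|^2/i!=E_\theta\psi^2. \tag{A.1}$$

In Lemmas 1 and 2, $\mathcal T_k\subset\mathbb R^d$ is symmetric and contains $0$. The function $D_k\ge0$ is bounded and even on $\mathcal T_k$, vanishes at $0$, and is extended by zero outside $\mathcal T_k$.

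**Lemma 1.** *Suppose that $\mathrm{TV}(P_\pi,P_0)\ge\lambda$ for every prior on $\{\theta\in\prod_k\mathcal T_k:\sum_kD_k(\theta_k)\ge1\}$. Then every prior on $(\mathbb R^d)^K$ satisfies*
$$\mathrm{TV}(P_\pi,P_0)\ge\lambda\,\pi\Big\{\sum_kD_k(\theta_k)\ge1\Big\}.$$

*Proof.* Let $\mathcal E$ be the event in braces, and assume $\pi(\mathcal E)>0$. Obtain $\tilde\theta$ from $\theta$ by setting to zero each block $\theta_k\notin\mathcal T_k$. Let $\pi'$ be the conditional law of $\tilde\theta$ given $\mathcal E$, after each block is multiplied by an independent random sign. The hypothesis applies to $\pi'$, and its likelihood ratio is
$$L(y)=\int\prod_k\cosh\langle y_k,\theta_k\rangle\,e^{-\|\theta_k\|^2/2}\,d\pi'(\theta).$$
For $A=\{L\le1\}$, we have $P_0(A)-P_{\pi'}(A)=\mathrm{TV}(P_{\pi'},P_0)\ge\lambda$.

The function $L$ is convex and even in each block. Hence $P_\theta(A)$ is unchanged by sign changes of blocks. Anderson's inequality, applied to the sections of $A$, gives $P_\theta(A)\le P_{\tilde\theta}(A)\le P_0(A)$ for every $\theta$. Therefore
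$$P_0(A)-P_\pi(A)\ge\pi(\mathcal E)\{P_0(A)-P_{\pi'}(A)\}\ge\lambda\pi(\mathcal E).\qquad\square$$

**Lemma 2.** *Let $a,\kappa>0$. Suppose that $\sum_k\Delta(P_{\pi_k},P_0)>2a\kappa$ whenever priors $\pi_k$ on $\mathbb R^d$ satisfy $\sum_k\int D_k\,d\pi_k=\kappa$. Then there are functions $|\psi_k|\le1$ and numbers $v_k\ge0$ with $\sum_kv_k\le a\kappa$ such that, for all $\theta\in\mathbb R^d$,*
$$U_k(\theta):=E_\theta\psi_k-E_0\psi_k+v_k\ \ge\ aD_k(\theta)+\tfrac12E_\theta\psi_k^2+\tfrac12E_0\psi_k^2. \tag{A.2}$$

*Proof.* Consider
$$F_k(\psi,\pi)=\int\big\{E_\theta\psi-E_0\psi-\tfrac12E_\theta\psi^2-\tfrac12E_0\psi^2-aD_k(\theta)\big\}\,d\pi(\theta).$$
The set $\{|\psi|\le1\}$ is convex and weakly compact in $L^2(P_0)$. On this set $F_k$ is concave and norm continuous in $\psi$, hence weakly upper semicontinuous. It is linear in $\pi$.

For fixed $\pi$, the maximum is attained at $\psi=(dP_\pi-dP_0)/(dP_\pi+dP_0)$. Fan's theorem gives
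$$\max_\psi\inf_\pi F_k=\inf_\pi\Big\{\tfrac12\Delta(P_\pi,P_0)-a\int D_k\,d\pi\Big\}=:-v_k .$$
The point mass at zero shows that $v_k\ge0$. A maximizer $\psi_k$ satisfies (A.2).

Suppose that $\sum_kv_k>a\kappa$. Then some priors satisfy $x:=\sum_k\int D_k\,d\pi_k>\kappa$ and $\sum_k\Delta(P_{\pi_k},P_0)<2ax$. Mix each $\pi_k$ with the point mass at zero, giving weight $\kappa/x$ to $\pi_k$. By convexity of $\Delta$, the new priors contradict the hypothesis. $\square$

**Lemma 3.** *Suppose that $g$ is smooth and $\Gamma(g,\cdot)^2\le18g$ on the closed unit ball around $\theta$. Then $\|\nabla g(\theta)\|^2\le96\,g(\theta)^{3/2}$.*

*Proof.* On this ball, $g\ge0$, $\|\nabla g\|\le12\sqrt g$ and $\|\nabla^2g\|\le48\sqrt g$. Put $g_0=g(\theta)$ and $\ell=\|\nabla g(\theta)\|$. We may assume $\ell>0$, so that $g_0>0$.

Let $\varphi(s)=g\{\theta-s\nabla g(\theta)/\ell\}$ for $0\le s\le1$. Until $\varphi'$ first vanishes, we have $\varphi\le g_0$, and therefore $\varphi'(s)\le-\ell+48\sqrt{g_0}\,s$. So $\varphi'$ does not vanish before $s^*=\ell/(48\sqrt{g_0})$, which is at most $1/4$. Integrating gives
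$$0\le\varphi(s^*)\le g_0-\ell^2/(96\sqrt{g_0}).\qquad\square$$

The next lemma lets us use these scores with a fixed, possibly small, number of cases.

**Lemma 4.** *Let $U$ and $\psi$ satisfy (A.2), and let $m\ge1$ be an integer. There is a polynomial $G$ of degree at most $30m$ with $G(0)=U(0)$ such that, on the ball $\|\theta\|\le2\sqrt m$,*
$$G\ge U\qquad\text{and}\qquad\Gamma(G,\cdot)^2\le18G .$$

*Proof.* Put $b=2\sqrt m$, $J=30m$, $e_0=E_0\psi^2$ and $A_j=\nabla^jU(0)$. By (A.1) and (A.2),
$$\sum_{j\ge1}\|A_j\|^2/j!\le e_0,\qquad e_0\le2U(\theta),\qquad\Gamma(U,\theta)^2\le2U(\theta)$$
for all $\theta$. Let $r_j(\theta)=A_j[\theta^{\otimes j}]/j!$ and $r=\sum_{j>J}r_j$.

Step 1. (Derivatives of the remainder) For $\|\theta\|\le b$, the bound $b^{2l}/l!\le8^{-l}e^{8b^2}$ gives
$$\Gamma(r_j,\theta)^2\le\frac{\|A_j\|^2}{j!}\sum_{i\le j}\binom ji8^{-i}\frac{b^{2(j-i)}}{(j-i)!}\le e_0\,4^{-j}e^{8b^2}.$$
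Hence $\Gamma(r,\theta)\le\sqrt{e_0}\,2^{-J}e^{16m}\le\sqrt{e_0}$.

Step 2. (A quadratic majorant) Let $\pi$ be a prior on the ball, and put $M_\pi=\int\theta\theta^\top d\pi$. For $j\ge2$,
$$\Big\|\int\operatorname{sgn}\{r(\theta)\}\,\theta^{\otimes j}\,d\pi\Big\|^2\le\iint|\langle\theta,\theta'\rangle|^j\,d\pi\,d\pi\le b^{2j-4}\|M_\pi\|^2 .$$
Also $\sum_{j>J}b^{2j}/j!\le4^{-J}e^{4b^2}\le1$. The Cauchy–Schwarz inequality now gives
$$\int|r|\,d\pi\le\sqrt{e_0}\,b^{-2}\|M_\pi\|=\max_{\|Q\|\le\sqrt{e_0}/b^2}\int\theta^\top Q\theta\,d\pi ,$$
where $Q$ ranges over symmetric matrices. By Fan's theorem, one such $Q$ satisfies $|r(\theta)|\le\theta^\top Q\theta$ on the whole ball.

Since $b\ge2$, this quadratic form has gradient and Hessian of norm at most $\sqrt{e_0}$ on the ball. Its $\Gamma$-seminorm is therefore at most $\sqrt{e_0}$.

Step 3. (Conclusion) Put $G(\theta)=U(\theta)-r(\theta)+\theta^\top Q\theta$. On the ball, $G\ge U$ and
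$$\Gamma(G,\cdot)\le\sqrt{2U}+2\sqrt{e_0}\le3\sqrt{2G}.\qquad\square$$

**Lemma 5.** *Let $u$ be a polynomial of degree at most $J$. Take two independent i.i.d. samples of sizes $n,n'\ge J$, with means $\mu,\mu'$ and covariance matrices at most $\sigma^2I$. There is a statistic $\hat u$, not depending on the sampling distributions, with an orthogonal decomposition*
$$\hat u=u(\mu-\mu')+\sum_{1\le i+j\le J}\xi_{ij},\qquad E\xi_{ij}^2\le\frac{\sigma^{2(i+j)}\|\nabla^{i+j}u(\mu-\mu')\|^2}{i!\,j!\,(n)_i\,(n')_j}.$$
*Here $(n)_i=n(n-1)\cdots(n-i+1)$. The terms $\xi_{0j}$ depend only on the second sample. The terms with $i\ge1$ have mean zero given the second sample.*

*Proof.* This is the decomposition of Hoeffding (1948). Expand $u(\mu-\mu')$ into terms $A[\mu^{\otimes i},\mu'^{\otimes j}]$. Replace each by the average of $A$ over $i$ distinct observations from the first sample and $j$ from the second.

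By multilinearity, this operation commutes with translations. We may therefore apply it to the Taylor expansion at the true means, using centered observations. Then $\xi_{ij}$ is $(-1)^j/(i!j!)$ times an average of $\binom ni\binom{n'}j$ orthogonal terms. Each has second moment at most $\sigma^{2(i+j)}\|\nabla^{i+j}u(\mu-\mu')\|^2$. $\square$

## Appendix B. Detailed Discussion for the Examples

### *Appendix B.1. Proof of Corollary 2*

Put $t=\min(n_0,\|\mathbf n\|_2)$ and $M=\lceil t^{2p/(4\beta+p)}\rceil$.

Step 1. (Upper bound) Let $\Pi$ be the orthogonal projection onto a space of piecewise polynomials of dimension $O(M)$, chosen so that $\|\delta-\Pi\delta\|_2\lesssim M^{-\beta/p}$ on $\mathcal S$. An orthonormal basis of this space, evaluated at an observation, has covariance at most $(B+1)I$.

Apply Lemma 5 to $w_k\|\Pi\delta_k\|_2^2$, and let $T$ be the sum of the resulting estimators. Write $s_k=\|\Pi\delta_k\|_2$ and $S=ET=\sum_kw_ks_k^2$. Conditioning on the controls gives
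$$\operatorname{Var}T\lesssim\sum_kw_k^2\Big(\frac{s_k^2}{n_k}+\frac M{n_k^2}+\frac M{n_kn_0}\Big)+\Big\{\sum_kw_k\Big(\frac{s_k}{\sqrt{n_0}}+\frac{\sqrt M}{n_0}\Big)\Big\}^2\lesssim\frac St+\frac M{t^2}.$$
Here we used $w_k/n_k\le\|\mathbf n\|_2^{-1}$ and $\sum_kw_k^2/n_k^2=\|\mathbf n\|_2^{-2}$.

Under the null $S=0$, and on $\Theta_\rho$ we have $S\ge\rho^2-O(M^{-2\beta/p})$. Chebyshev's inequality gives risk at most $1/2$ once $\rho$ is a large multiple of $t^{-2\beta/(4\beta+p)}$.

Step 2. (Lower bound) We use the construction of Ingster (1987). For $\rho$ below a constant, take $M'\asymp\rho^{-p/\beta}$ disjoint smooth bumps, each with integral zero. Give them random signs, and scale them so that their sum lies in $\mathcal S$ and has norm $\rho$. For $l$ observations, the mixture satisfies
$$1+\chi^2\le\{\cosh(l\rho^2/M')\}^{M'}\le\exp(c_1l^2\rho^{4+p/\beta}).$$
Hence
$$R^1(l;\rho)\ge1-\tfrac12\{\exp(c_1l^2\rho^{4+p/\beta})-1\}^{1/2}.$$
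Theorem 2(1), with $l=n_0$, gives the lower bound in $n_0$ and the last assertion of the corollary. Inequality (2.1) and Corollary 1 give the lower bound in $\|\mathbf n\|_2$. $\square$

### *Appendix B.2. Proof of Proposition 1*

(1) The sum of all cases has variance at most $Km$. Its mean is zero under the null and at least $A\sqrt{Km}$ under the alternative. Chebyshev's inequality bounds the oracle risk by $8/A^2$.

For the lower bound, let all rare classes be uniform, and let $f_0(x)=1-hx$ with $h=A/\sqrt{Km}$. The cases then have the same law as under the uniform null. The controls have $\chi^2=(1+h^2)^{n_0}-1\to0$.

(2) Let $Z_{kj}$ be $m^{-1/2}$ times the sum of coordinate $j$ in class $k$, and put $V_j=\sum_k(Z_{kj}^2-1)$. Under the null, the $Z_{kj}$ are sub-Gaussian with unit variance. Since $\log p\le K$, Bernstein's inequality and a union bound give $\max_jV_j\le c_0\sqrt{K\log p}$ with probability tending to one, for an absolute constant $c_0$.

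For the active coordinate,
$$EV_j=K(m-1)h^2\ge\tfrac A2\sqrt{K\log p},\qquad\operatorname{Var}V_j=O\{K(1+A)\}.$$
So the oracle risk tends to zero if $A\ge4c_0$.

For the lower bound, let all rare classes be uniform, and let $f_0(x)=1-hx_j$ with $j$ uniformly random. Then $\chi^2=\{(1+h^2)^{n_0}-1\}/p\le p^{-1/2}$. $\square$

## Appendix C. Proof of Theorems

### *Appendix C.1. Proof of Theorem 1*

Replacing $D_k$ by $\min(D_k,2)$ changes neither $\Theta(1)$ nor $\Theta(2)$. So assume $D_k\le2$.

Step 1. (Reduction to a finite sample space) All laws of the data are dominated by a product of copies of $\nu$. The set of tests is weak-$*$ compact, and each error probability is weak-$*$ continuous. It thus suffices to achieve errors at most $\epsilon/2$ on each finite collection of null and alternative laws. In particular, we may assume that each $\mathcal S_k$ is finite and symmetric.

Choose an oracle test $\phi$ with risk at most $1-3\eta/4$. Choose a finite partition of $\mathcal X$ on whose cells every contrast oscillates by less than $\zeta$, and replace each contrast by its cell averages. For small $\zeta$, distinct contrasts remain distinct, so the $D_k$ carry over. Also, the risk of $\phi$ increases by at most $\eta/4$.

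Averaging $\phi$ over cells does not change its power at densities that are constant on cells. Finally, a test that sees only the cells sees data from the averaged densities, which still satisfy (C1).

We may therefore assume that $\mathcal X$ is finite, that $\nu$ charges every point, and that $\phi$ has risk at most $1-\eta/2$. We identify $L^2(\nu)$ with $\mathbb R^d$.

Step 2. (Passing to a Gaussian experiment) Let $\mu_k=(1+\delta_k)\nu$. For each of the oracle's observations $i$ from class $k$, take an independent $Y_i\sim N(\delta_k,I/2)$ in $L^2(\nu)$. Define the random linear functional
$$\Lambda_i(g)=\nu(g)+\langle Y_i,\,g-\nu(g)\rangle .$$
Its mean is $\mu_k(g)$. Its variance is $\tfrac12\operatorname{Var}_\nu g$, which is at most $\operatorname{Var}_{\mu_k}g$ because $\nu\le2\mu_k$. Thus $E\Lambda_i(g)^2\le\mu_k(g^2)$ for all $g$.

Tensor products preserve the order of positive semidefinite forms. Consequently, $\hat\phi=(\bigotimes_i\Lambda_i)(\phi)$ has the same mean as $\phi$ and satisfies $E\hat\phi^2\le E\phi^2\le1$.

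For any prior on $\Theta(1)$, the means of $\hat\phi$ under the Gaussian mixture and the Gaussian null differ by at least $\eta/2$. By Cauchy–Schwarz, $\eta/2\le(2\Delta)^{1/2}$ for these two laws. Their total variation distance is therefore at least $\lambda:=\eta^2/16$.

The standardized class sums of the $Y_i$ are sufficient, and have laws $P_{\theta_k}$ with $\theta_k=\sqrt{2n_k}\,\delta_k$. Hence the hypothesis of Lemma 1 holds for $\mathcal T_k=\sqrt{2n_k}\,\mathcal S_k$, with $D_k$ transported to $\mathcal T_k$.

Step 3. (One polynomial score for each class) Let $\pi_k$ be priors on $\mathbb R^d$ with $\sum_k\int D_k\,d\pi_k=3/2$. Under their product, $V=\sum_kD_k(\theta_k)$ has $EV^2\le9/4+3$. Since $E[V1\{V\ge1\}]\ge1/2$, Cauchy–Schwarz gives $\Pr(V\ge1)\ge1/21$.

By Lemma 1 and subadditivity of $H^2$,
$$\sum_k\Delta(P_{\pi_k},P_0)\ge(\lambda/21)^2 .$$
Lemma 2 therefore applies with $\kappa=3/2$ and $a=\lambda^2/1500$.

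Apply Lemma 4 to each $U_k$ with $m=n_k$, obtaining polynomials $G_k$. The true parameter satisfies $\|\theta_k\|\le\sqrt{n_k/2}$, so the unit ball around it lies inside the ball of radius $2\sqrt{n_k}$. Writing $g_k=G_k(\theta_k)$, Lemmas 3 and 4 give
$$\Gamma(G_k,\theta_k)^2\le18g_k,\qquad\|\nabla G_k(\theta_k)\|^2\le96g_k^{3/2}. \tag{C.1}$$
Put $S=\sum_kg_k$. Under the null, $S=\sum_kv_k\le3a/2$. On $\Theta(2)$, (A.2) gives $S\ge2a$.

Step 4. (Variance of the statistic) Represent an observation $X$ by the vector $1_{\{X\}}/\nu(\{X\})\in L^2(\nu)$. In class $k$, this vector has mean $f_k$ and covariance at most $(B+1)I$.

Let $\hat g_k$ be the estimator in Lemma 5 of $G_k\{\sqrt{2n_k}(f_k-f_0)\}$, based on $Cn_k$ cases and all $n_0$ controls. Put $T=\sum_k\hat g_k$, so that $ET=S$. Define
$$z=4(B+1)/C,\qquad y_k=4(B+1)n_k/n_0 .$$
The assumption on $n_0$ says that $(\sum_ky_k^2)^{1/2}\le z$.

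Take $C$ so large that $z\le1/16$. Both sample sizes then exceed twice the degree of $G_k$, so each falling factorial in Lemma 5 satisfies $(n)_i\ge(n/2)^i$. Thus
$$E\xi_{ij}^2\le\frac{z^iy_k^j}{i!\,j!}\|\nabla^{i+j}G_k(\theta_k)\|^2 .$$
Summing over all $i,j$, and using $z+y_k\le2z\le1/8$ with (C.1), gives
$$\operatorname{Var}\hat g_k\le8(z+y_k)\,\Gamma(G_k,\theta_k)^2\le288zg_k .$$
Summing only over $i=0$, with the term $j=1$ treated separately, gives
$$\operatorname{Var}E(\hat g_k\mid\text{controls})\le96y_kg_k^{3/2}+1152y_k^2g_k .$$

Given the controls, the $\hat g_k$ are independent. Minkowski's and Hölder's inequalities now yield
$$\begin{aligned}\operatorname{Var}T&\le288zS+\Big\{\sum_k\big(10y_k^{1/2}g_k^{3/4}+34y_kg_k^{1/2}\big)\Big\}^2\\&\le288zS+\big(10z^{1/2}S^{3/4}+34zS^{1/2}\big)^2\\&\le450z(S+S^{3/2}).\end{aligned}$$

Step 5. (The test) Reject when $T>7a/4$. Under either hypothesis, $|S-7a/4|\ge\max(S,a)/8$. Since $a\le1$, Chebyshev's inequality bounds each error by $57600z/a$. This is at most $\epsilon/2$ once $C$ is a sufficiently large absolute multiple of $B/(\epsilon\eta^4)$. $\square$

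### *Appendix C.2. Proof of Theorem 2*

For part (1), the first bound is (2.1). For the second, take $f_1=\dots=f_K\equiv1$ and $f_0=1-\delta$, where $\delta\in\mathcal S$ and $\|\delta\|_*\ge\rho$. This configuration belongs to $\Theta_\rho$. Its cases have the same law as under the uniform null, so only the controls are informative. The symmetry of $\mathcal S$ gives the bound $R^1(n_0;\rho)$.

For part (2), let $C_1$ be the constant of Theorem 1 for $(B+1,\epsilon/4,\eta)$. If $t\ge\|\mathbf n\|_2$, Theorem 1 gives the result directly. So assume $t<\|\mathbf n\|_2$.

Step 1. (Substitute controls drawn from the cases) Put
$$p_k=n_k^2/\|\mathbf n\|_2^2,\qquad\bar\delta=\sum_kp_k\delta_k,\qquad\bar f=f_0+\bar\delta .$$
Reserve $C_2n_k$ cases from class $k$. Draw $M=\lceil C_1\|\mathbf n\|_2\rceil$ independent labels with probabilities $p_k$, and take a fresh reserved case for each label. If $M_k$ labels equal $k$, then
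$$\sum_k\Pr(M_k>C_2n_k)\le\sum_k\frac{E\{M_k(M_k-1)\}}{(C_2n_k)^2}\le\sum_k\frac{M^2p_k^2}{(C_2n_k)^2}\le\frac{4C_1^2}{C_2^2}.$$
Choose the integer $C_2$ to make this at most $\epsilon/4$. Outside an event of that probability, our sample coincides with an i.i.d. sample of size $M$ from $\bar f$, independent of the remaining data.

Step 2. (Two tests) First, apply Theorem 1 with one class. Let $C_1t$ actual controls play the role of cases, and let the substitute sample play the role of controls. The contrast is $-\bar\delta\in\mathcal S$, so this test detects $\|\bar\delta\|_*\ge2\rho$.

Second, apply Theorem 1 to $C_1n_k$ unreserved cases from each class and the substitute sample. Before doing so, replace each of these observations by a draw from $\nu$, independently with probability $1/2$. The contrasts become $(\delta_k-\bar\delta)/2$, which lie in $\mathcal S$ by convexity and symmetry. This test detects
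$$\Big(\sum_kw_k\|\delta_k-\bar\delta\|_*^q\Big)^{1/q}\ge4\rho .$$

By Minkowski's inequality, one of the two conditions holds at every point of $\Theta_{6\rho}$. Reject if either test rejects. The two tests contribute at most $\epsilon/2$ to the risk, and the exceptional event contributes at most $\epsilon/4$ to each error. Take $C=C_1+C_2$. $\square$

### *Appendix C.3. Proof of Theorem 3*

Put $\theta_k=\sqrt{n_k}\,\delta_k$ and $\kappa=1+\tau/2$, and fix $a\ge1$.

Step 1. (The hypothesis of Lemma 2 holds eventually) Suppose instead that, along a subsequence, there are priors with
$$\sum_k\int D_k\,d\pi_k=\kappa,\qquad\sum_k\Delta_k\le2a\kappa,$$
where $\Delta_k=\Delta(P_{\pi_k},P_0)$. Replace $\pi_k$ by the point mass at zero whenever $\Delta_k>1$. This affects at most $2a\kappa$ classes.

Since $\max_k\sup D_k\to0$, the sum $\sum_kD_k(\theta_k)$ now has mean $\kappa-o(1)$ and variance $o(1)$ under the product prior $\pi$. Lemma 1, with $\lambda=1-R^\circ$, gives $\mathrm{TV}(P_\pi,P_0)\to1$.

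On the other hand, the squared Hellinger distances of the factors satisfy $H_k^2\le\Delta_k\le1$. The Hellinger affinity of the products is therefore
$$\prod_k(1-H_k^2/2)\ge\exp\Big(-\sum_kH_k^2\Big)\ge e^{-2a\kappa}.$$
This keeps the total variation distance away from one, a contradiction.

Step 2. (The test) Take $\psi_k$, $v_k$ and $U_k$ from Lemma 2, and put $y_k=n_k/n_0$. With class sizes $n_k'$,
$$\sqrt{n_k}(\bar X_k-\bar X_0)=\theta_k+\sqrt{1-y_k}\,W_k-\sqrt{y_k}\,W_0,$$
where $W_0,\dots,W_K$ are independent standard Gaussian vectors. Each of these vectors has law $P_{\theta_k}$. Hence
$$T=\sum_k\big[\psi_k\{\sqrt{n_k}(\bar X_k-\bar X_0)\}-E_0\psi_k+v_k\big]$$
has mean $S=\sum_kU_k(\theta_k)$.

By (A.2), the $k$th summand has variance at most $2U_k(\theta_k)$. By its Hermite expansion, its conditional mean given $W_0$ has variance
$$\sum_{j\ge1}y_k^j\,\|\nabla^jU_k(\theta_k)\|^2/j!\le96y_kU_k(\theta_k)^{3/2}+2y_k^2U_k(\theta_k).$$
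Here we used (A.1), (A.2) and Lemma 3. Since $\sum_ky_k^2=O(1)$, the argument in Step 4 of Appendix C.1 gives $\operatorname{Var}T=O(S+S^{3/2})$, with a constant independent of $a$.

Under the null, $S\le a(1+\tau/2)$. On $\Theta(1+\tau)$, $S\ge a(1+\tau)$. Reject when $T>a(1+3\tau/4)$. Chebyshev's inequality bounds the limit superior of the risk by $O(a^{-1/2})$, again with a constant independent of $a$. Since $a$ is arbitrary, the minimax risk tends to zero. $\square$
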